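\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\m}{\bm{m}}
\newcommand{\n}{\bm{n}}
\newcommand{\p}{\bm{p}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\w}{\bm{w}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
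\newcommand{\zs}{\bm{z}^{\mathrm{s}}}
\newcommand{\zu}{\bm{z}^{\mathrm{u}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Criteria for Gradient Descent\\ on the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the Edge of Stability (EoS), where the sharpness of a minimizer equals $2/\eta$, linearization does not decide whether gradient descent converges. For losses with a Morse--Bott manifold of minimizers, \citet{gan2026bif} gives a convergence theorem under three further hypotheses: a simple top Hessian eigenvalue, a positive first Lyapunov coefficient $c_1$, and a nonzero gradient of the sharpness along the manifold. We remove the first two. If some tangent direction lowers the sharpness to first order, then every nearby trajectory converges at a linear rate, for any $\mathcal C^3$ loss, any multiplicity of the top eigenvalue, and an interval of learning rates extending past the threshold. For analytic losses such a direction exists automatically, except at countably many learning rates. For analytic losses with a simple top eigenvalue we also treat critical points of the sharpness: there $c_1>0$ gives convergence, with rates, and $c_1<0$ gives instability. Thus either of Gan's two conditions suffices alone, and one of them is necessary for stability unless $c_1=0$.
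\end{abstract}

\section{Introduction}

Neural networks are commonly trained with a learning rate $\eta$ at which the sharpness $\lambda$, the top eigenvalue of the loss Hessian, reaches or exceeds $2/\eta$ \citep{cohen2021}. The descent lemma gives no information in this Edge of Stability (EoS) regime. Even the local question is delicate. In an overparameterized model the minimizers form a manifold $\M$, and a point $\x_*\in\M$ with $\eta\lambda(\x_*)=2$ typically has linearly unstable minimizers arbitrarily close to it. Do trajectories that start near $\x_*$ stay nearby and converge?

Two general results give a positive answer. Theorem 4.4 of \citet{gan2026bif} concerns $\mathcal C^4$ Morse--Bott losses with a simple top eigenvalue. It asserts convergence at $\eta=2/\lambda(\x_*)$, without a rate, when
\begin{equation}\label{eq:gan}
c_1(\x_*)>0\qquad\text{and}\qquad\nabla_\M\lambda(\x_*)\ne0 ,
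\end{equation}
where $c_1$ is the first Lyapunov coefficient of the flip bifurcation normal to $\M$. \citet{macdonald2026} treat least squares near a nondegenerate manifold of minima of the sharpness. They too need a simple top eigenvalue and a sign condition on a cubic coefficient, and they assume that gradient descent preserves the lines spanned by the top eigenvectors at the flat minima.

We show that the sign of $c_1$ matters only at critical points of the sharpness. Elsewhere the iterates are confined by a lower-order effect. An energy combining tangent displacement and oscillation amplitude is almost conserved, and its errors are small compared with a drift along $\M$ that always has the same direction. This argument uses no period-two orbit and allows any number of eigenvalues on the threshold.

Our contributions are the following.
\begin{itemize}
\item We prove convergence with no condition on $c_1$ and no spectral gap, for $\mathcal C^3$ losses and all learning rates near the threshold. Every nearby trajectory converges linearly (Theorem~\ref{thm:main}). For a simple top eigenvalue we also find the limiting sharpness to first order (Proposition~\ref{prop:landing}).
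\item At an arbitrary critical point of the sharpness, for analytic losses with a simple top eigenvalue, we prove convergence with rates if $c_1>0$ and instability if $c_1<0$ (Theorem~\ref{thm:degenerate}). So the ``and'' in \eqref{eq:gan} becomes an ``or'', and the new criterion is exact except when both quantities vanish.
\item For an analytic loss and all but countably many $\eta$, we show that a Morse--Bott minimizer is stable if and only if $\eta\lambda\le2$, with no other hypothesis (Corollary~\ref{cor:analytic}).
\item We give examples showing that $c_1>0$ is not sufficient when the top eigenvalue is repeated or the loss is merely smooth (Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}

\textbf{Edge of Stability.} The phenomenon was documented by \citet{cohen2021}. \citet{lewkowycz2020} described the related catapult, in which a burst of oscillation lowers the sharpness. \citet{damian2023} traced this feedback to the cubic Taylor term and found a conserved energy for a planar model of it. Up to a cubic correction, our energy is a multidimensional form of theirs without progressive sharpening. Several eigenvalues on the threshold are treated heuristically by \citet{cohen2025} and through formal asymptotics by \citet{berthier2026}. The mechanism is therefore known. What we add is control of the exact discrete dynamics for all time.

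\textbf{Minimalist models.} Convergence is known for several losses of the form $\ell(xy)$ \citep{wang2022,zhu2023,ahn2023,song2023,gan2026prod}. These results use the special form of the loss and cover explicit, larger regions of initialization. Our local theorems do not replace them in that respect.

\textbf{Bifurcations.} \citet{chen2023} and \citet{mulayoff2026} give conditions for period-two oscillations around isolated minima. We take the tangent and normal decomposition, and the pseudoinverse formula for $c_1$, from \citet{gan2026bif}, but our proofs do not rely on the results of that paper. For differential equations, loss of stability along a line of equilibria is known as bifurcation without parameters. The elliptic Hopf point of \citet{fiedler2000} is a continuous-time analogue of our generic case with a simple eigenvalue.

\textbf{Manifolds of minimizers.} The cases $\eta\lambda<2$ and $\eta\lambda>2$ are decided by linearization; see \citet{chemnitz2025}. \citet{arora2022} obtain a sharpness-reducing flow on $\M$ for modified forms of gradient descent. \citet{macdonald2025} and \citet{macdonald2026} prove the rate $\Theta(t^{-1/2})$ for the iterates at the critical learning rate of a flat minimum. The latter work assumes a Morse--Bott minimum of the sharpness, the invariance mentioned above, and stationarity of its cubic coefficient. Theorem~\ref{thm:degenerate} needs none of these. Those papers also treat noncritical learning rates near flat minima, which we do not.

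\section{Bifurcation Theory}\label{sec:tools}

We collect the classical results that we use. A fixed point $\x_*$ of a map $f$ is \emph{stable} if, for each neighborhood $U$ of $\x_*$, all orbits starting close enough to $\x_*$ remain in $U$. An orbit converges \emph{linearly} if $\|\x_t-\x_\infty\|=O(\beta^t)$ for some $\beta<1$, which may depend on the orbit.

\begin{theorem}[Center manifold]\label{thm:cm}
Let $f$ be $\mathcal C^\infty$ near a fixed point $\x_*$, let the eigenvalues of $Df(\x_*)$ have modulus at most $1$, and let $2\le k<\infty$. There is a locally invariant $\mathcal C^k$ manifold $W^c$, tangent at $\x_*$ to the generalized eigenspace of the eigenvalues of modulus $1$, that contains all nearby fixed points. If $\x_*$ is stable for $f|_{W^c}$, then it is stable for $f$, and each orbit starting near $\x_*$ is within $O(\beta^t)$ of an orbit in $W^c$, for some $\beta<1$.
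\end{theorem}

See \citet[Section 2.8]{carr1981} and \citet[Chapter 5]{kuznetsov1998}. For the next statement see \citet[Chapter 5 and Theorem III.7]{shub1987}.

\begin{theorem}[Linear instability]\label{thm:cs}
Let $f$ be $\mathcal C^2$ and let $Df(\x_*)$ have an eigenvalue of modulus greater than $1$ at a fixed point $\x_*$. Then $\x_*$ is not stable. If $Df(\x_*)$ is also invertible, then $\x_*$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ lie in a $\mathcal C^1$ submanifold of positive codimension.
\end{theorem}

\textbf{Gradient inequality.} If $h$ is an analytic function on an analytic Riemannian manifold, then near each point $\x_*$ there are $C>0$ and $\theta\in[\frac12,1)$ with
\begin{equation}\label{eq:loj}
|h(\x)-h(\x_*)|^\theta\le C\|\nabla h(\x)\|
\end{equation}
\citep{lojasiewicz1965}. We use it to bound the length of trajectories, in the manner of \citet{absil2005}.

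\textbf{Flips without a parameter.} In a classical flip the distance to the threshold is a fixed parameter, and only the cubic term can stop the oscillation from growing. Near $\M$ this distance is a state variable. As motivation only, consider a position $a$ on $\M$ and an amplitude $p$ obeying
\[
\dot a=-\tfrac12\gamma p^2,\qquad \dot p=\gamma ap-c_1p^3 .
\]
If $\gamma\neq0$, the quadratic terms conserve $a^2+p^2/2$ and carry the state along a half ellipse from the unstable side to the stable side. The term containing $c_1$ is a small correction. This suggests the two cases below.

\section{Application to Gradient Descent}

Gradient descent on $\cL:\R^d\to\R$ iterates $f(\x)=\x-\eta\nabla\cL(\x)$. Write $H(\x)=\nabla^2\cL(\x)$ and let $\lambda(\x)$ be its largest eigenvalue. The following is our only standing assumption.

\begin{assumption}[Morse--Bott]\label{ass:mb}
The loss is $\mathcal C^3$, the set $\M$ is an embedded $\mathcal C^1$ submanifold consisting of local minimizers, and $\ker H(\x)=T_{\x}\M$ for all $\x\in\M$.
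\end{assumption}

We call $\x_*\in\M$ \emph{locally convergent} at $\eta$ if it is stable and every orbit starting near it converges to a point of $\M$. When the top eigenvalue is simple and positive, with unit eigenvector $\vv$, we set $\vu=\nabla^3\cL(\x_*)[\vv]^2$ and $\eta_*=2/\lambda(\x_*)$. Then $\nabla_\M\lambda(\x_*)$ is the projection of $\vu$ onto $T_{\x_*}\M$, and the first Lyapunov coefficient is
\begin{equation}\label{eq:c1}
c_1(\x_*)=\frac{\eta_*}{2}\ip{\vu}{H(\x_*)^\dagger\vu}-\frac{\eta_*}{6}\nabla^4\cL(\x_*)[\vv]^4 .
\end{equation}

\subsection{Generic Case}

\begin{definition}
A pair $(\bar\x,\bar\eta)\in\M\times(0,\infty)$ satisfies the \emph{descent condition} (D) if there is $\w\in T_{\bar\x}\M$ such that
\[
\nabla^3\cL(\bar\x)[\w,\vv,\vv]<0\qquad\text{for all nonzero }\vv\in\ker(\bar\eta H(\bar\x)-2I).
\]
\end{definition}

If $\bar\eta\lambda(\bar\x)<2$ the condition is vacuous. If $\bar\eta\lambda(\bar\x)=2$ it says that the sharpness has a negative one-sided derivative in some tangent direction. For a simple top eigenvalue this is exactly $\nabla_\M\lambda(\bar\x)\ne0$.

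Fix any base pair $(\bar\x,\bar\eta)$. Let $T=\nabla^3\cL(\bar\x)$ and let $\Pi$ be the orthogonal projection onto $T_{\bar\x}\M$. For $\x$ near $\bar\x$ let $\m$ be the nearest point of $\M$, and write
\[
\x=\m+\n,\qquad \n=\p+\z,\qquad \z=\zs+\zu .
\]
Here $\zs,\p,\zu$ lie in the spectral subspaces of $H(\m)$ that continue those of $\bar\eta H(\bar\x)$ for $(0,2)$, $\{2\}$ and $(2,\infty)$, respectively. Define
\[
r=\|\x-\bar\x\|+|\eta-\bar\eta|,\qquad Q=\|\p\|^2+\tfrac{\bar\eta}{2}T[\p]^3,\qquad V=\|\m-\bar\x\|^2+\tfrac12Q .
\]
A prime denotes the value after one step. The symbol $\cR$ stands for any remainder of size $o(\|\n\|^2)+O(\|\n\|\|\z\|)$ as $r\to0$. Our first lemma says that the energy $V$ is almost conserved.

\begin{lemma}\label{lem:step}
For every base pair,
\begin{align}
\m'-\m&=-\tfrac{\bar\eta}{2}\Pi T[\p]^2+\cR,\label{eq:drift}\\
Q'-Q&=2\ip{\p}{(\eta H(\m)-2I)\p}+r\cR,\label{eq:amp}\\
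V'-V&=r\cR+O(|\eta-\bar\eta|\,\|\p\|^2).\label{eq:energy}
\end{align}
\end{lemma}

An orbit can linger near an unstable minimizer for arbitrarily long, so these errors must be summed without any bound on the time. Under (D), the drift \eqref{eq:drift} provides such a bound on the sum.

\begin{lemma}\label{lem:segment}
Let the base pair satisfy \textup{(D)}. For an orbit segment $\x_i,\dots,\x_j$, put $\rho=\max_t r_t$ and $b=\|\zs_i\|+\|\zu_j\|$, where $t$ ranges over $i\le t\le j$. For small $\rho$, uniformly in the segment and its length,
\begin{enumerate}
\item[(a)] $\sum_t\|\z_t\|^2\le C\big(b^2+\rho^2\sum_t\|\n_t\|^2\big)$;
\item[(b)] $\sum_t\|\n_t\|^2\le C\rho$ and $\sum_t\|\cR_t\|=o(\rho)$;
\item[(c)] $\rho\le C(\min_t r_t+b)$.
\end{enumerate}
\end{lemma}

Applied at $\x_*$, part (c) confines the orbit. Applied a second time at the limit of the orbit, it gives a rate. This is our main result.

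\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:mb}, let $(\x_*,\eta_*)$ satisfy $\eta_*\lambda(\x_*)\le2$ and \textup{(D)}. There are $\delta,C>0$ such that, whenever
\[
r_0=\|\x_0-\x_*\|+|\eta-\eta_*|\le\delta ,
\]
gradient descent from $\x_0$ with learning rate $\eta$ converges linearly to a point $\x_\infty\in\M$, and
\[
\sup_{t\ge0}\|\x_t-\x_*\|\le Cr_0,\qquad\sum_{t\ge0}\big(\cL(\x_t)-\cL(\x_*)\big)\le Cr_0 .
\]
\end{theorem}

Theorem 4.4 of \citet{gan2026bif} follows by taking $\eta=\eta_*=2/\lambda(\x_*)$. For a simple top eigenvalue we can also say where the orbit ends.

\begin{proposition}\label{prop:landing}
In Theorem~\ref{thm:main}, let $\eta_*\lambda(\x_*)=2$ and let the top eigenvalue be simple. Decompose the iterates using the base pair $(\x_*,\eta_*)$. There is $\kappa>0$ such that, if $r_0$ is small, $\p_0\ne0$ and $\|\z_0\|^2\le\kappa\|\p_0\|$, then $\|\p_{t+1}\|/\|\p_t\|\to\eta\lambda(\x_\infty)-1<1$ and
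\[
\lambda(\x_\infty)=\frac2\eta-\sqrt{\Big(\lambda(\m_0)-\frac2\eta\Big)^2+\frac12\|\nabla_\M\lambda(\x_*)\|^2\|\p_0\|^2}+o(r_0).
\]
\end{proposition}

In particular, an orbit starting very close to a slightly unstable minimizer has its sharpness reflected about $2/\eta$. The proposition also shows that the linear rate in Theorem~\ref{thm:main} cannot be uniform over orbits.

\subsection{Degenerate Case}

Now let $\cL$ be $\mathcal C^\infty$, let the top eigenvalue at $\x_*$ be simple, let $\eta=2/\lambda(\x_*)$, and suppose $\nabla_\M\lambda(\x_*)=0$. The point may be a minimum, maximum or saddle of the sharpness, and may be degenerate. With base pair $(\x_*,\eta)$, put
\[
s=\eta\lambda(\m)-2,\qquad\g=\nabla_\M s(\m),\qquad q=\|\p\|^2 ,
\]
and let $\Delta$ denote the increment over two steps.

\begin{lemma}\label{lem:two}
On the center manifold, as $\x\to\x_*$,
\begin{align}
\Delta\m&=-q\big[\g+o(\|\g\|)+O(|s|+q)\big],\label{eq:twom}\\
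\Delta q&=4q\big[s-c_1(\x_*)q+o(|s|+q)\big].\label{eq:twoq}
\end{align}
\end{lemma}

The $O(q)$ error in \eqref{eq:twom} can exceed $\g$, so the sharpness need not decrease. When $c_1>0$ we show that $s+Kq^2$ does decrease, for a suitable constant $K$.

\begin{theorem}\label{thm:degenerate}
Consider the setting of this subsection.
\begin{enumerate}
\item Suppose $c_1(\x_*)>0$ and $\lambda|_\M$ satisfies \eqref{eq:loj} with exponent $\theta\in[\frac12,1)$, as it does when $\cL$ is analytic. Then $\x_*$ is locally convergent. Each nearby orbit either converges linearly, or has $\lambda(\x_\infty)=\lambda(\x_*)$ and
\[
C^{-1}t^{-1}\le\cL(\x_t)-\cL(\x_*)\le Ct^{-1/(2\theta)}
\]
for all large $t$, with $C$ depending on the orbit.
\item If $c_1(\x_*)<0$, then $\x_*$ is not stable.
\end{enumerate}
\end{theorem}

At a Morse--Bott critical point of the sharpness one has $\theta=\frac12$, and the two bounds match. Combining the two cases gives the following.

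\begin{corollary}\label{cor:analytic}
Let $\cL$ be analytic and let Assumption~\ref{ass:mb} hold.
\begin{enumerate}
\item Let $\eta\lambda(\x_*)=2$, let the top eigenvalue at $\x_*$ be simple, and suppose $c_1(\x_*)$ and $\nabla_\M\lambda(\x_*)$ do not both vanish. Then $\x_*$ is locally convergent if and only if
\[
c_1(\x_*)>0\qquad\text{or}\qquad\nabla_\M\lambda(\x_*)\ne0 .
\]
\item There is a countable set of learning rates, depending only on $\cL$ and finite if $\cL$ is a polynomial, outside of which the following holds at every $\x_*\in\M$. The point $\x_*$ is locally convergent if and only if $\eta\lambda(\x_*)\le2$, and in that case all conclusions of Theorem~\ref{thm:main} hold with $\eta_*=\eta$.
\end{enumerate}
\end{corollary}

\section{Illustrative Examples}\label{sec:examples}

\textbf{Neural networks.} Let $F:\R^d\to\R^N$ collect the training outputs of a network with analytic activations, such as tanh or GELU, and let $\cL=\frac12\|F-\y\|^2$. By Sard's theorem, almost every label vector $\y$ is a regular value of $F$. Then $\M=F^{-1}(\y)$, if nonempty, satisfies Assumption~\ref{ass:mb}, because $H=DF^\top DF$ on $\M$. Hence, for almost all labels and all but countably many $\eta$, every interpolating solution with $\eta\lambda\le2$ is locally convergent at a linear rate.

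\textbf{Product losses.} Let $\cL(x,y)=\ell(xy)$ with $\ell'(z_*)=0<\ell''(z_*)$, and let $\M=\{xy=z_*\}\setminus\{0\}$. \citet{gan2026prod} calls $\ell$ product-stable if $\alpha_\ell=3(\ell''')^2-\ell''\ell^{(4)}$ is positive at $z_*$. Local convergence does not require this.

\begin{proposition}\label{prop:product}
Let $(x,y)\in\M$ and $\eta=2/\lambda(x,y)$. If $|x|\ne|y|$, the point is locally convergent for every such $\ell\in\mathcal C^3$. If $|x|=|y|$ and $\ell\in\mathcal C^\infty$, it is locally convergent when
\[
z_*^2\alpha_\ell+6z_*\ell''\ell'''+6(\ell'')^2
\]
is positive at $z_*$, and it is not stable when this quantity is negative.
\end{proposition}

For instance, $\ell(z)=z^2/2+z^4$ has $\alpha_\ell(0)<0$ and $c_1<0$ at every point of $\M$. Each of these points is still locally convergent at its threshold.

\textbf{Limits of the hypotheses.} For a repeated top eigenvalue, one might try to impose \eqref{eq:gan} on each top eigenvector separately. The first example shows that this fails, so the common direction $\w$ in (D) matters, as does simplicity in Theorem~\ref{thm:degenerate}. The second shows that \eqref{eq:loj} cannot be dropped from that theorem.

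\begin{proposition}\label{prop:counter}
Take $\eta=1$, and $\M=\{b=0\}$ near the origin.
\begin{enumerate}
\item On $\mathbb C^2=\R^4$ let $\cL(a,b)=|b|^2+\frac12\operatorname{Re}(\bar ab^2)-\frac1{32}|b|^4$. At the origin the top eigenvalue is $2$ and is double. For every unit top eigenvector, $\vu$ is a nonzero tangent vector and \eqref{eq:c1} equals $\frac18$. Yet there is a ball around the origin that almost every orbit starting in it leaves.
\item On $\R^2$ let $\cL(a,b)=\frac12\big(2+e^{-1/a^2}\sin^2(1/a)\big)b^2-\frac14b^4$, extended smoothly to $a=0$. Then $\lambda(0)=2$ is simple and $c_1(0)=1$, but orbits of period two accumulate at the origin.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Near a Morse--Bott manifold of minimizers, one tangent direction of decreasing sharpness is enough for linear convergence on the edge of stability. For analytic losses it is available at all but countably many learning rates. The first Lyapunov coefficient enters only at critical points of the sharpness, where its sign decides stability if the loss is analytic and the top eigenvalue is simple.

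Our results are local. They leave open the case in which $c_1$ and $\nabla_\M\lambda$ both vanish, the case of a repeated top eigenvalue without (D), and minimizers that are not Morse--Bott.

\section*{Impact Statement}
This is a theoretical study of an existing algorithm, and we foresee no direct societal risk from it.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We identify $T[\n]^2$ with the vector representing $T[\n,\n,\cdot]$, and $T[\va]$ with a symmetric matrix. Constants $C$ may change from line to line. They depend on the loss and the base pair, but not on the orbit unless we say so.

By the implicit function theorem, $\{(I-\Pi)\nabla\cL=0\}$ is a $\mathcal C^2$ manifold near $\bar\x$. It contains $\M$ and has the same dimension, so the two agree near $\bar\x$. Thus $\M$ is $\mathcal C^2$, and it is smooth or analytic when $\cL$ is. The nearest-point projection $\pi$ is therefore $\mathcal C^1$ near $\bar\x$. It satisfies $D\pi(\bar\x)=\Pi$, and $\pi(\m+\n)=\m$ for small $\n\perp T_{\m}\M$.

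Let $P^{\mathrm s}(\m),P(\m),P^{\mathrm u}(\m)$ be the spectral projections defining $\zs,\p,\zu$. They belong to separated groups of eigenvalues, so they are $\mathcal C^1$ in $\m$ even if eigenvalues cross within a group. By Assumption~\ref{ass:mb} their sum is the normal projection. A bar denotes the value at $\bar\x$. For small $r$,
\begin{equation}\label{eq:compare}
\|\n\|\le r,\qquad\|\m-\bar\x\|\le2r,\qquad r^2\asymp V+\|\z\|^2+|\eta-\bar\eta|^2,\qquad\cL(\x)-\cL(\bar\x)\asymp\|\n\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $A=I-\eta H(\m)$. Taylor's theorem at $\m$ and continuity of $\nabla^3\cL$ give
\[
\x'=\m+A\n+\ve,\qquad\ve=-\tfrac{\bar\eta}2T[\n]^2+o(\|\n\|^2).
\]
The vector $A\n$ is normal at $\m$, so $\pi(\m+A\n)=\m$. Since $D\pi$ is continuous,
\begin{equation}\label{eq:m1}
\m'-\m=-\tfrac{\bar\eta}2\Pi T[\n]^2+o(\|\n\|^2).
\end{equation}
As $T[\n]^2-T[\p]^2=O(\|\n\|\|\z\|)$, this proves \eqref{eq:drift}.

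It follows that $\n'=A\n+(I-\Pi)\ve+o(\|\n\|^2)$. The spectral projections at $\m$ commute with $A$ and differ from those at $\m'$ by $O(\|\n\|^2)$. Hence
\begin{align}
\p'&=A\p-\tfrac{\bar\eta}2\bar PT[\n]^2+o(\|\n\|^2),\label{eq:p1}\\
(\zs)'&=A\zs+O(\|\n\|^2),\qquad(\zu)'=A\zu+O(\|\n\|^2).\label{eq:z1}
\end{align}
Put $S=\eta H(\m)-2I$, so that $A\p=-\p-S\p$. The matrix $SP(\m)$ is $\mathcal C^1$ in $(\m,\eta)$ and vanishes at the base pair, so $S\p=O(r\|\p\|)$. Likewise $\bar P\p=\p+O(r\|\p\|)$. Then \eqref{eq:p1} yields
\[
\|\p'\|^2=\|\p\|^2+2\ip{\p}{S\p}+\bar\eta T[\p]^3+r\cR,\qquad T[\p']^3=-T[\p]^3+r\cR .
\]
The cubic terms cancel in $Q'-Q$, which proves \eqref{eq:amp}.

Let $\va=\m-\bar\x$. We have $S=(\bar\eta\bar H-2I)+\bar\eta T[\va]+o(r)+O(|\eta-\bar\eta|)$. The first summand is symmetric and annihilates $\bar P\p$, so its quadratic form at $\p$ is $O(r^2\|\p\|^2)$. Therefore
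\[
\tfrac12(Q'-Q)=\bar\eta T[\va,\p,\p]+r\cR+O(|\eta-\bar\eta|\|\p\|^2).
\]
By \eqref{eq:drift} and $\Pi\va=\va+o(r)$, we also have $\|\va'\|^2-\|\va\|^2=-\bar\eta T[\va,\p,\p]+r\cR$. Adding the two identities gives \eqref{eq:energy}.\qed

\subsection{Proof of Lemma~\ref{lem:segment}}

(a) By \eqref{eq:z1} there is $\beta\in(0,1)$ such that, for $i\le t<j$,
\[
\|\zs_{t+1}\|\le\beta\|\zs_t\|+C\|\n_t\|^2,\qquad\|\zu_t\|\le\beta\|\zu_{t+1}\|+C\|\n_t\|^2 .
\]
Square both inequalities using $(\beta x+y)^2\le\beta x^2+y^2/(1-\beta)$, sum over $t$, and use $\|\n_t\|\le\rho$.

(b) Let $\Sigma=\sum_t\|\n_t\|^2$. By (D) and $\bar P\p=\p+O(r\|\p\|)$, there is $\gamma>0$ with $-\frac{\bar\eta}2T[\w,\p,\p]\ge2\gamma\|\p\|^2$ for small $r$. Then \eqref{eq:drift} and Young's inequality give
\[
\ip{\w}{\m_{t+1}-\m_t}\ge\gamma\|\n_t\|^2-C\|\z_t\|^2 .
\]
Sum over $i\le t<j$. The left side telescopes to $O(\rho)$. Using (a), $b\le2\rho$ and $\|\n_j\|\le\rho$, we get $\gamma\Sigma\le C\rho+C\rho^2\Sigma$. Thus $\Sigma\le C\rho$ for small $\rho$. Now (a) gives $\sum_t\|\z_t\|^2=O(\rho^2)$, so $\sum_t\|\n_t\|\|\z_t\|=O(\rho^{3/2})$ by Cauchy--Schwarz. Hence $\sum_t\|\cR_t\|=o(\rho)$.

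(c) Let $\underline r=\min_tr_t$, and note that $|\eta-\bar\eta|\le\underline r\le\rho$. By \eqref{eq:energy} and (b), the total variation of $V$ along the segment is at most $o(\rho^2)+C\underline r\rho$. At a time attaining $\underline r$ we have $V\le C\underline r^2$. So $V_t\le C\underline r\rho+o(\rho^2)$ for all $t$. By (a) and (b), $\|\z_t\|^2\le Cb\rho+C\rho^3$. Substituting into \eqref{eq:compare} at a time attaining $\rho$ gives $\rho^2\le C(\underline r+b)\rho+o(\rho^2)$, and (c) follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Confinement.} Use the base pair $(\x_*,\eta_*)$. Since $\eta_*\lambda(\x_*)\le2$, there is no component $\zu$, so $b\le r_0$ on every initial segment. By Lemma~\ref{lem:segment}(c) there are $\delta_0>0$ and $C_0\ge1$ such that
\[
\max_{t\le j}r_t\le\delta_0\quad\Longrightarrow\quad\max_{t\le j}r_t\le C_0r_0 .
\]
The point $\x_*$ is fixed for every $\eta$, so $r_{t+1}\le C_1r_t$ whenever $r_t\le\delta_0$, for some $C_1\ge1$. If $C_0C_1r_0\le\delta_0$, induction on $j$ gives $r_t\le C_0r_0$ for all $t$.

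\emph{Convergence.} Lemma~\ref{lem:segment}(b) now gives $\sum_{t\ge0}\|\n_t\|^2\le Cr_0$. By \eqref{eq:compare} this is the bound on the summed loss. It also gives $\n_t\to0$ and, by \eqref{eq:m1}, $\sum_t\|\m_{t+1}-\m_t\|<\infty$. As $\M$ is closed in a neighborhood of $\x_*$, the orbit converges to some $\x_\infty\in\M$.

\emph{Rate.} For small $r_0$ the pair $(\x_\infty,\eta)$ satisfies (D). Indeed, $\ker(\eta H(\x_\infty)-2I)$ lies in the range of $P(\x_\infty)$. By continuity, the strict inequality in (D) holds on the unit sphere of this range once $\w$ is projected onto $T_{\x_\infty}\M$.

Switch to the base pair $(\x_\infty,\eta)$, so that now $r_t=\|\x_t-\x_\infty\|\to0$. A component $\zu$ may be present, and constants may depend on the new base pair. For large $i$, apply Lemma~\ref{lem:segment} to $\x_i,\dots,\x_j$ and let $j\to\infty$. Both $\min_tr_t$ and $\zu_j$ tend to zero, so (c) gives $r_i\le C\|\z_i\|$ for all large $i$. By (a) and (b), the tail $G_i=\sum_{t\ge i}r_t^2$ is then finite, and
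\[
G_i\le C\sum_{t\ge i}\|\z_t\|^2\le Cr_i^2+C\Big(\sup_{t\ge i}r_t^2\Big)G_i .
\]
For large $i$ the last term is at most $G_i/2$, so $G_i\le2C(G_i-G_{i+1})$. Thus $G_i$ decays geometrically, and so does $r_i^2\le G_i$.\qed

\subsection{Proof of Proposition~\ref{prop:landing}}

Let $\sigma=\lambda(\m)-2/\eta=O(r)$ and $\Gamma=\|\nabla_\M\lambda(\x_*)\|^2$. The sharpness is $\mathcal C^1$ near $\x_*$, and $\Pi T[\p]^2=\|\p\|^2\nabla_\M\lambda(\x_*)+O(r\|\p\|^2)$. So \eqref{eq:drift} and \eqref{eq:amp} give
\[
\sigma'-\sigma=-\tfrac12\eta_*\Gamma\|\p\|^2+\cR,\qquad Q'-Q=2\eta_*\sigma\|\p\|^2+r\cR .
\]
Hence $\sigma^2+\frac12\Gamma Q$ changes by $r\cR$ in one step. By confinement and Lemma~\ref{lem:segment}(b), its total change is $o(r_0^2)$, so
\begin{equation}\label{eq:square}
\sigma_\infty^2=\sigma_0^2+\tfrac12\Gamma\|\p_0\|^2+o(r_0^2).
\end{equation}

To find the sign, put $y=\|\z\|^2/\|\p\|$. By \eqref{eq:p1} and \eqref{eq:z1} there is $\beta\in(0,1)$ such that, for small $r$,
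\[
\|\p'\|/\|\p\|=1+\eta\sigma+O(\|\p\|+y),\qquad\|\z'\|^2\le\beta^2\|\z\|^2+C\|\p\|^4 .
\]
Choose $\kappa$ small, and then $r_0$ small. If $y\le\kappa$, the ratio is at least $\beta$, so $\p'\ne0$ and $y'\le\beta y+C\|\p\|^3\le\kappa$. These bounds therefore hold for all time, and $y_t\to0$ because $\p_t\to0$. Thus $\|\p_{t+1}\|/\|\p_t\|\to1+\eta\sigma_\infty$. Since $\p_t\to0$ linearly, this limit is less than $1$. So $\sigma_\infty<0$, and taking square roots in \eqref{eq:square} finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:two}}

\emph{Coordinates.} Take $W^c$ of class $\mathcal C^6$. Let $\vv(\m)$ be a smooth unit top eigenvector and write $\p=p\,\vv(\m)$. The tangent space of $W^c$ at $\x_*$ is $T_{\x_*}\M\oplus\R\vv(\x_*)$, so $(\m,p)$ are coordinates on $W^c$. Since $W^c$ contains $\M$ locally, $\z=p\z_1(\m)+O(p^2)$ on $W^c$. Comparing terms of order $p$ in \eqref{eq:m1}--\eqref{eq:z1}, invariance gives $A\z_1=-(1+s)\z_1$. On the range of $P^{\mathrm s}(\m)$ the norm of $A$ is less than $1+s$, so $\z_1=0$ and $\z=p^2\z_2(\m)+O(p^3)$.

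Expanding in $p$, we obtain $\mathcal C^1$ coefficients $\vb,a_2,a_3$ with
\begin{align}
\m'&=\m-\tfrac12p^2\g(\m)+p^3\vb(\m)+O(p^4),\label{eq:cm}\\
p'&=-(1+s)p+a_2(\m)p^2+a_3(\m)p^3+O(p^4).\label{eq:cp}
\end{align}
The quadratic coefficient in \eqref{eq:cm} comes from \eqref{eq:m1} with base pair $(\m,\eta)$.

\emph{The coefficients at $\x_*$.} Take $\m=\x_*$. Since $\g(\x_*)=0$, we have $\m'-\x_*=O(p^3)$, and the normal part of this vector is $O(p^6)$. Hence $p'=\ip{\vv}{\x'-\x_*}+O(p^4)$ and $\z'=\bar P^{\mathrm s}(\x'-\x_*)+O(p^3)$, where
\[
\x'-\x_*=A\n-\tfrac\eta2T[\n]^2-\tfrac\eta6\nabla^4\cL(\x_*)[\n]^3+O(p^4),\qquad\n=p\vv+p^2\z_2+O(p^3),
\]
and $\ip{\vv}{A\n}=-p$ exactly. At order $p^2$, invariance gives $\z_2=A\z_2-\frac\eta2\bar P^{\mathrm s}\vu$, that is, $\z_2=-\frac12\bar H^\dagger\bar P^{\mathrm s}\vu$. Taking the inner product with $\vv$ gives
\[
a_2=-\tfrac\eta2\ip{\vu}{\vv},\qquad a_3=\tfrac\eta2\ip{\vu}{\bar H^\dagger\bar P^{\mathrm s}\vu}-\tfrac\eta6\nabla^4\cL(\x_*)[\vv]^4 .
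\]
Because $\eta/2=1/\lambda(\x_*)$, we have $a_2^2=\frac\eta2\ip{\vu}{\bar H^\dagger\bar P\vu}$. Thus $a_2^2+a_3=c_1$ at $\x_*$.

\emph{Two steps.} Return to general $\m$. In one step $\g,\vb,a_2,a_3$ change by $O(p^2)$. The function $s$ changes by $o(p^2)$, because $\g=o(1)$. Composing \eqref{eq:cp} with itself gives
\[
p''=p\big[(1+s)^2+s(1+s)a_2p-2(a_2^2+a_3)p^2+o(p^2)\big]=p\big[1+2s-2c_1q+o(|s|+q)\big].
\]
Squaring proves \eqref{eq:twoq}. Finally, $(p')^2=q(1+o(1))$ and $p^3+(p')^3=O(|s||p|^3+p^4)$. Adding \eqref{eq:cm} for the two steps proves \eqref{eq:twom}.\qed

\subsection{Proof of Theorem~\ref{thm:degenerate}}

\textbf{Part 1.} Write $c=c_1(\x_*)>0$. We first consider orbits of $f^2$ in $W^c$, indexed by $j$. Points with $q=0$ are fixed, so assume $q_0>0$. By \eqref{eq:twoq}, on a small neighborhood $U$ of $\x_*$,
\begin{equation}\label{eq:qb}
q(4s-|s|-5cq)\le\Delta q\le q(4s+|s|-3cq),\qquad\tfrac12q\le q+\Delta q\le2q .
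\end{equation}

\emph{A decreasing function.} Since $\theta<1$, inequality \eqref{eq:loj} gives $|s|=o(\|\g\|)$. Thus $\Delta\m=-q[\g+o(\|\g\|)+O(q)]$. Using $\Delta s=\ip{\g}{\Delta\m}+O(\|\Delta\m\|^2)$, Young's inequality and \eqref{eq:qb}, we find a constant $C_2$ with
\[
\Delta s\le-q\big(\tfrac12\|\g\|^2-C_2q^2\big),\qquad\Delta(q^2)\le q^2(15|s|-3cq).
\]
Set $K=(C_2+1)/(3c)$, $\Phi=s+Kq^2$ and $D=\|\g\|+q$. Then $\Delta\Phi\le-q(\frac12\|\g\|^2+q^2-15Kq|s|)$. Using $|s|=o(\|\g\|)$ again and shrinking $U$, we have $Kq\le c$ and
\begin{equation}\label{eq:lyap}
\Delta\Phi\le-\tfrac18qD^2,\qquad\|\Delta\m\|+|\Delta\Phi|\le CqD,\qquad|\Phi|^\theta\le CD .
\end{equation}
The last bound uses \eqref{eq:loj} and $2\theta\ge1$.

\emph{Bounds on $q$ and $\Phi$.} Let $\nu=q_0+|\Phi_0|$. The following estimates hold up to and including the first exit from $U$, if there is one. We have $s_j\le\Phi_j\le\nu$. By \eqref{eq:qb}, $q$ cannot increase when $q\ge5\nu/(3c)$, and otherwise it at most doubles. So $q_j\le C\nu$.

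Suppose $\Phi$ is first negative at index $i$. Then $|\Phi_i|\le C\nu$, either because $i=0$ or by \eqref{eq:lyap}. From then on $s\le\Phi<0$, so \eqref{eq:qb} gives $\Delta q\le-3q(|\Phi|+cq)$. Hence
\[
\Delta(\Phi^2)\le Cq(|\Phi|+q)\le-C'\Delta q .
\]
Summing gives $\Phi_j^2\le\Phi_i^2+C'q_i\le C\nu$. In all cases, $-C\sqrt\nu\le\Phi_j\le\nu$.

\emph{Finite length.} Since $|\Delta\Phi|\le CD^2$, every $u\in[\Phi_{j+1},\Phi_j]$ satisfies $|u|^\theta\le CD_j$. By \eqref{eq:lyap},
\[
\|\m_{j+1}-\m_j\|\le C\,\frac{\Phi_j-\Phi_{j+1}}{D_j}\le C\int_{\Phi_{j+1}}^{\Phi_j}|u|^{-\theta}\,du .
\]
So the path $(\m_j)$ has length at most $C\nu^{(1-\theta)/2}$. As the starting point tends to $\x_*$, we have $\nu\to0$. Hence orbits starting near $\x_*$ never leave $U$, the point $\x_*$ is stable in $W^c$, and $\m_j$ converges. Also $\sum_jq_j^3\le8\sum_j(\Phi_j-\Phi_{j+1})<\infty$, so $q_j\to0$. The orbit thus converges to a point of $\M$.

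\emph{Rates.} The sequence $\Phi_j$ decreases strictly to $s_\infty=\lim s_j$. If $s_\infty>0$, then \eqref{eq:qb} makes $q_j$ eventually increasing, which is impossible. If $s_\infty<0$, then $q_j$ decays geometrically, and so does $\|\Delta\m\|$. The convergence is then linear.

Suppose $s_\infty=0$. Constants may now depend on the orbit. We have $\Phi_j>0$ and $-cq_j\le s_j\le\Phi_j$. By \eqref{eq:qb}, $\Delta q\ge-10cq^2$, so $1/q_{j+1}\le1/q_j+20c$. This gives $q_j\ge1/(Cj)$ for $j\ge1$.

If $\Phi_j\ge3cq_j$, then $s_j\ge2cq_j$, so $q_{j+1}\ge q_j$ and the ratio $\Phi/q$ does not increase. Otherwise $\Phi_{j+1}/q_{j+1}\le6c$. Thus $\Phi_j\le Cq_j$ for all $j$, and \eqref{eq:lyap} gives $\Delta\Phi\le-\Phi^{1+2\theta}/C$. By convexity, $\Phi_{j+1}^{-2\theta}\ge\Phi_j^{-2\theta}+2\theta/C$. So $\Phi_j=O(j^{-\omega})$, where $\omega=1/(2\theta)\le1$.

If $5\Phi_j\le cq_j$, then \eqref{eq:qb} gives $1/q_{j+1}\ge1/q_j+2c$. Otherwise $q_{j+1}\le10\Phi_j/c=O(j^{-\omega})$. Since $(j+1)^\omega-j^\omega\le1$, induction gives $1/q_j\ge j^\omega/C$.

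\emph{Return to $\R^d$.} On $W^c$ we have $\|\n\|^2\asymp q$, and $q'\asymp q$ by \eqref{eq:cp}. Since $f$ is locally Lipschitz and fixes $\M$, all these conclusions extend to the odd iterates. By Theorem~\ref{thm:cm}, $\x_*$ is stable in $\R^d$, and every nearby orbit is within $O(\beta^t)$ of an orbit in $W^c$. By stability, the latter orbit is eventually close enough to $\x_*$ for the analysis above. An error $O(\beta^t)$ preserves the limit, linear convergence, and the polynomial bounds on $\|\n_t\|=\operatorname{dist}(\x_t,\M)$. The bounds on the loss follow from \eqref{eq:compare}.

\medskip
\textbf{Part 2.} We construct escaping orbits of $f^2$ in the half $p>0$ of $W^c$, by a Lyapunov--Perron argument. Let $\mu=-4c_1(\x_*)>0$ and $k=\dim\M$. Use the chart $\y=\Pi(\m-\x_*)$, in an orthonormal basis in which the Hessian $G$ of $s$ at $\x_*$ is diagonal. Then $\Pi\g=G\y+O(\|\y\|^2)$ and $s=O(\|\y\|^2)$.

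Choose $\alpha\in(\frac12,1)$ so that all diagonal entries $B_i$ of $B=-G-\alpha\mu I$ are nonzero. Substitute $\y=q^\alpha\xi$ with $\xi\in[-1,1]^k$. In this region $s=o(q)$ and $q=o(q^\alpha)$, so Lemma~\ref{lem:two} shows that $f^2$ acts by
\[
q\mapsto\Psi(\xi,q)=q+(\mu+o(1))q^2,\qquad\xi\mapsto\xi+q\big(B\xi+e(\xi,q)\big).
\]
Here $\Psi$ and $e$ are continuous for $q>0$, and $e\to0$ uniformly as $q\to0$. Fix a small $\delta$ such that, for $0<q\le\delta$ and all $i$,
\[
\Psi\ge q+\tfrac\mu2q^2,\qquad q|B_i|\le1,\qquad|e_i|\le|B_i| .
\]

Take any $q_0\in(0,\delta)$ and an integer $N\ge2\delta/(\mu q_0^2)$. Given $\xi_0,\dots,\xi_N\in[-1,1]^k$, define $q_{j+1}=\min\{\delta,\Psi(\xi_j,q_j)\}$ and solve
\[
\tilde\xi_{j+1}=(I+q_jB)\tilde\xi_j+q_je(\xi_j,q_j),\qquad0\le j<N,
\]
coordinate by coordinate. If $B_i<0$, solve forward from $\tilde\xi_{0,i}=0$. The bound $|\tilde\xi_{j,i}|\le1$ propagates because $1-q_j|B_i|+q_j|e_i|\le1$. If $B_i>0$, solve backward from $\tilde\xi_{N,i}=0$. The bound propagates because $(1+q_j|e_i|)/(1+q_jB_i)\le1$.

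Thus $(\xi_j)\mapsto(\tilde\xi_j)$ maps a cube continuously into itself, and Brouwer's theorem gives a fixed point. This fixed point is a true orbit of $f^2$ until $q$ reaches $\delta$, which happens within $N$ steps. The orbit starts within $O(\sqrt{q_0})$ of $\x_*$ and reaches distance at least $\sqrt\delta$ from $\M$. Since $q_0$ is arbitrary, $\x_*$ is not stable.\qed

\subsection{Proof of Corollary~\ref{cor:analytic}}

A simple eigenvalue of an analytic matrix is analytic, so part 1 follows from Theorems~\ref{thm:main} and~\ref{thm:degenerate}.

For part 2, by Theorems~\ref{thm:cs} and~\ref{thm:main}, it suffices to bound the set of $\eta$ for which (D) fails at some point of $\M$. This is a Sard-type statement in the spirit of \citet{bolte2007}, and we prove it directly. Let $Z$ be the set of tuples $(\x,\vv_1,\dots,\vv_d,\y,\tau)\in(\R^d)^{d+2}\times\R$ with
\[
\nabla\cL(\x)=0,\qquad H(\x)\vv_i=\tau\vv_i,\qquad\sum_i\|\vv_i\|^2=1,\qquad\sum_i\nabla^3\cL(\x)[\vv_i]^2=H(\x)\y .
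\]
Along a $\mathcal C^1$ curve in $Z$ we have $H\dot\x=0$ and $\tau=\sum_i\ip{\vv_i}{H\vv_i}$. Therefore
\[
\dot\tau=\sum_i\nabla^3\cL[\vv_i,\vv_i,\dot\x]+2\tau\sum_i\ip{\vv_i}{\dot\vv_i}=\ip{\y}{H\dot\x}=0 .
\]
A real analytic set is a countable union of connected analytic submanifolds \citep{bierstone1988}, and a real algebraic set is a finite such union \citep{bochnak1998}. So $\tau$ takes countably many values on $Z$, and finitely many if $\cL$ is a polynomial.

Suppose (D) fails at $(\x,\eta)$. Then $E=\ker(\eta H(\x)-2I)$ is nonzero, and the linear space of forms $\{\nabla^3\cL(\x)[\w]|_E:\w\in\ker H(\x)\}$ misses the open cone of positive definite forms on $E$. By separation, some positive semidefinite operator on $E$ of trace one is orthogonal to this space. Write it as $\sum_i\vv_i\vv_i^\top$ with $\vv_i\in E$. Then $\sum_i\nabla^3\cL(\x)[\vv_i]^2$ is orthogonal to $\ker H(\x)$, so it lies in the range of $H(\x)$. Hence $2/\eta$ is a value of $\tau$ on $Z$.\qed

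\subsection{Proof of Proposition~\ref{prop:product}}

Derivatives of $\ell$ are evaluated at $z_*$. On $\M$ the Hessian is $\ell''(y,x)^\top(y,x)$, so Assumption~\ref{ass:mb} holds and $\lambda=\ell''\cdot(x^2+y^2)$. The derivative of $\lambda$ along the tangent vector $(x,-y)$ is $2\ell''\cdot(x^2-y^2)$. If $|x|\ne|y|$, Theorem~\ref{thm:main} applies.

If $|x|=|y|$, the point is a nondegenerate minimum of $\lambda|_\M$, so \eqref{eq:loj} holds with $\theta=\frac12$. Along the unit normal, the loss is $\phi(t)=\ell\big(z_*+\sqrt{2|z_*|}\,t+\frac12\operatorname{sgn}(z_*)t^2\big)$. At $t=0$,
\[
\phi''=2|z_*|\ell'',\qquad(\phi''')^2=2|z_*|(2z_*\ell'''+3\ell'')^2,\qquad\phi^{(4)}=4z_*^2\ell^{(4)}+12z_*\ell'''+3\ell'' .
\]
Hence
\[
c_1=\frac\eta6\Big(\frac{3(\phi''')^2}{\phi''}-\phi^{(4)}\Big)=\frac{2\eta}{3\ell''}\big(z_*^2\alpha_\ell+6z_*\ell''\ell'''+6(\ell'')^2\big),
\]
and Theorem~\ref{thm:degenerate} applies.\qed

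\subsection{Proof of Proposition~\ref{prop:counter}}

\textbf{Part 1.} At $(a,0)$ the Hessian has eigenvalues $0,0,2\pm|a|$, so Assumption~\ref{ass:mb} holds for $|a|<2$. At the origin, a unit top eigenvector $\vv=(0,\zeta)$ gives $\vu=(\zeta^2,0)$, which is tangent and nonzero. Also $\nabla^4\cL[\vv]^4=-\frac34$, so \eqref{eq:c1} equals $\frac18$.

With $q=|b|^2$, the update is $a'=a-b^2/2$ and $b'=-(1-q/8)b-a\bar b$. For $J=2|a|^2+q$ and $|a|\le\frac12$, direct expansion gives
\[
J'-J=|a|^2q+\tfrac14q^2+\tfrac1{64}q^3-\tfrac14q\operatorname{Re}(\bar ab^2)\ge\tfrac18qJ .
\]
Since $Df(0)$ is invertible, there is a closed ball $B\subset\{|a|\le\frac12\}$ around the origin on a neighborhood of which $f$ is a diffeomorphism. Consider an orbit that stays in $B$ and does not start at the origin. Then $J_t$ is positive, nondecreasing and bounded, so $\sum_tq_t<\infty$. The orbit therefore converges to a point $(a_\infty,0)$ with $2|a_\infty|^2=\lim J_t>0$. There $Df$ has the eigenvalue $-1-|a_\infty|$.

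We finish as in \citet{panageas2017}. Countably many of the neighborhoods from Theorem~\ref{thm:cs} cover the nonzero points of $\M\cap B$. So the orbit eventually enters a fixed countable union of null sets. Preimages of null sets under $f|_B$ are null, so the starting points of such orbits form a null set.

\textbf{Part 2.} Here $s(a)=e^{-1/a^2}\sin^2(1/a)$. At the origin $\nabla^3\cL=0$ and $\partial_b^4\cL=-6$, so $c_1=1$. The function $s$ has local maxima $a_k\to0$ with $s(a_k)>0$. At $a=a_k$ and $b^2=s(a_k)$, the update leaves $a$ unchanged and sends $b$ to $-(1+s(a_k)-b^2)b=-b$. These orbits have period two and tend to the origin.\qed

\end{document}
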